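# Class heterogeneity meets client drift: The statistical query complexity of learning a softmax head from partially-annotated clients

Claude

*Autonomous unpublished manuscript*

**eTOC blurb**

Hospitals that annotate different organs also scan different patients. For a well-specified linear softmax head, this work determines how these two differences together set the cost of training one model from aggregate statistics.

**Highlights**

- A well-specified softmax head is learned in polynomial time under any constant bound on the density ratios between clients
- Each client labels one class, nobody labels the background, and the ratios are unknown
- The exponent is logarithmic in the ratio bound, which is optimal for statistical queries when the number of classes may grow

**THE BIGGER PICTURE** Federated segmentation from partial annotations faces two obstacles: clients label different classes, and their inputs follow different distributions. For a correctly specified final layer, either obstacle alone leaves a convex problem. Their combination has a computational price, even when the data determine the answer. This work measures that price.

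## SUMMARY

We study a well-specified linear softmax head with $K$ foreground classes, bounded features in $\mathbb R^d$, and weights of norm at most $R$. Each client annotates one class, and the background is never annotated. The clients' feature distributions are unknown and arbitrary, except that their density ratios are at most $B$. We give a federated algorithm that learns all classes on all clients to error $\varepsilon$ in time $(2dKRB/\varepsilon)^{O(\log 2B)}$, which is polynomial for every constant $B$. The order of the exponent is optimal in the statistical query model. For large $B\le d$ and $K=\Theta(B^{1/8})$, even $\exp(d^{c})$ queries of tolerance $d^{-c\log B}$ can leave the accuracy at $O(1/K)$, while the true head has accuracy $1-O(1/K)$. Here $c>0$ is an absolute constant. In contrast, polynomially many samples suffice with unlimited computation. The main tool is a polynomial inequality of degree $O(\log 2B)$ that exposes every wrong pseudo label under every admissible drift.

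**Keywords:** Federated Learning; Partial Label; Covariate Shift; Statistical Query

## 1. INTRODUCTION

In federated partially supervised segmentation (FPSS), institutions train one model for all organs, although each has annotated only some organs and none releases its scans. Jiang, Ma, Zeng and Ying [1] formulated this task for heterogeneous domains. Their UFPS framework combines class-specific teachers, a global teacher and sharpness-aware training. From their experiments they concluded that class heterogeneity and client drift need to be treated together.

*Can all classes be learned efficiently on all domains when each class is annotated in only one domain?* We study this question for the softmax head, the layer in which classes compete. We take the features as fixed and the head as well specified. With full annotation the problem is convex under any drift. With partial annotation and no drift it is also solvable in polynomial time [2].

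Neither solution survives the combination. A client may report many liver voxels of some appearance because that appearance indicates liver, or because it is common at that site. The density ratios that would separate these explanations can be too irregular to learn. The likelihood of the partial labels does not need the ratios, but it is not concave. Training each teacher alone is also problematic: the region of one class is an intersection of $K$ halfspaces, and learning such intersections is cryptographically hard in general [3].

We give upper and lower bounds whose exponents match up to a constant factor. Let $B$ bound the density ratios between clients, and let features and weights be bounded. Our contributions are:

- **A certificate.** Polynomials of degree $O(\log 2B)$ in the logits detect any error in a pseudo label, whatever the ratios are (Theorem 1). The degree is independent of the number of classes, the size of the logits and the accuracy.
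- **An algorithm.** Clients that exchange only averages can learn the head in time $(2dKRB/\varepsilon)^{O(\log 2B)}$ (Theorem 2).
- **A matching lower bound.** For large $B\le d$ and $\Theta(B^{1/8})$ classes, statistical query (SQ) algorithms need complexity $d^{\Omega(\log B)}$ to do much better than guessing (Theorem 3).

## 2. RELATED WORK

### 2.1 Partially Supervised Learning

The marginal loss [4] fits the likelihood of partial labels, and MS-KD [5] distills separately trained teachers. The closest theoretical work is by Fotakis, Kalavasis, Kontonis and Tzamos [2]. They simulate statistical queries from coarse labels and obtain efficient multiclass logistic regression. Their coarsening is independent of the example, which in our setting means $B=1$.

With drift, the coarsening depends on the features. Such a mechanism is ignorable for likelihood inference [6]. Theorem 3 shows that ignorance of it is nevertheless costly for SQ algorithms.

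SQ lower bounds are known for halfspaces with Massart noise [7] and for multiclass linear classifiers with certain singular noise matrices [8]. In our hard instances the labels follow the softmax model exactly. We hide these instances by the planted constraint satisfaction method of Feldman, Perkins and Vempala [9]. The new step is to match moments for all clients of one softmax model at once.

### 2.2 Federated Learning and Distribution Shift

FedAvg [10] and SCAFFOLD [11] optimize a given sum of local objectives, with no guarantee of a global optimum when it is non-convex. Efficient corrections for covariate shift are available when the density ratio is modeled [12]. Multiaccuracy gives guarantees for prescribed classes of shifts or tests [13, 14].

Our training loop is the boosting argument used for multicalibration and outcome indistinguishability [15, 16]. Pairing an outcome model with a model of the sampling weights comes from doubly robust estimation [17]. What is new is that low-degree tests force the outcome model to be correct, even if the weight model stays wrong.

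### 2.3 Federated Partially Supervised Segmentation

MENU-Net [18] uses class-specific encoders, and UFPS [1] uses pseudo labels. The convergence theorems in [1] concern stationarity of the training objective, not recovery of the unannotated classes. We know of no earlier distribution-free, polynomial-time recovery guarantee for a softmax head in this setting, even for $B=2$.

## 3. RESULTS

### 3.1 Preliminary study

Let class $0$ be the background, with logit zero. For $z\in\mathbb R^K$ and $1\le i\le K$ put

$$p_i(z)=\frac{e^{z_i}}{1+\sum_{j=1}^K e^{z_j}},\qquad p_0(z)=1-\sum_{i=1}^K p_i(z).$$

The cross-entropy of a head $W\in\mathbb R^{K\times d}$ against soft labels $q(x)$ on a feature distribution $\mathcal D$ is

$$\mathcal L_q(W)=\mathbb E_{\mathcal D}\log\Big(1+\sum_{i=1}^K e^{(Wx)_i}\Big)-\sum_{i=1}^K\mathbb E_{\mathcal D}\big[q_i(x)(Wx)_i\big].\tag{Equation 1}$$

The first term needs no labels, and each remaining term needs only one class. Without drift, the clients can therefore assemble this convex objective. With drift, each supplies its term under a different distribution, and the minimizer is biased. We will repair this by constructing pseudo labels $q$ that are accurate on all domains.

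### 3.2 Problem formulation

An example is a feature vector $x$ with a class $Y\in\{0,\dots,K\}$. For instance, $x$ may be the output of a frozen encoder at a random voxel of a random scan. Client $i\in[K]$ draws $x$ from an unknown distribution $\mathcal D_i$.

**Property 1 (shared head).** Features satisfy $\|x\|_2\le1$. At every client, $Y$ given $x$ has law $p(W^*x)$. The rows of $W^*$ have Euclidean norm at most $R$, where $R\ge1$.

**Property 2 (class heterogeneity).** Client $i$ observes only $x$ and $b=\mathbf 1\{Y=i\}$.

**Property 3 (client drift).** For all $i,j$ and all measurable $E$, we have $\mathcal D_i(E)\le B\,\mathcal D_j(E)$.

A hospital that annotates several classes can play several clients. The bounds $R$ and $B$ are known. For $\varepsilon\in(0,1)$, the goal is a head with

$$\operatorname{err}(W):=\max_{i\in[K]}\ \mathbb E_{\mathcal D_i}\sum_{j=0}^K\big|p_j(Wx)-p_j(W^*x)\big|\le\varepsilon.\tag{Equation 2}$$

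Its most probable class then has accuracy within $\varepsilon$ of the Bayes accuracy at every client. Write $\mathcal D=K^{-1}\sum_i\mathcal D_i$ and $n=2dKRB/\varepsilon$.

A *statistical query* [19] of tolerance $\tau$ names a client and a function $\phi(x,b)\in[-1,1]$. It returns that client's mean of $\phi$ to within $\tau$. This model covers any method that uses its data through approximate averages, including gradient methods with local steps or pseudo labels. Any $q$ adaptive queries can be answered, with probability $1-\delta$, from $O(q\tau^{-2}\log(2q/\delta))$ independent examples. Running time counts real arithmetic operations, including $\exp$ and $\log$.

The following baseline facts are standard. Part (b) with $B=1$ is a case of [2].

**Proposition 1.** *Assume Property 1.*

*(a) If clients observe $Y$, then Equation 2 is achievable with time, queries and inverse tolerance polynomial in $dKR/\varepsilon$, under any drift.*

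*(b) Under Properties 2 and 3, if the ratios $d\mathcal D_i/d\mathcal D$ can be evaluated, these costs are polynomial in $n$.*

*(c) Under Properties 2 and 3, with unknown ratios and unlimited computation, $\operatorname{poly}(n)\log(2/\delta)$ examples suffice with probability $1-\delta$.*

### 3.3 Certified Label Learning

**Testing pseudo labels under unknown drift.** Let $w_i=d\mathcal D_i/d\mathcal D$. The server maintains pseudo labels $\hat p(x)$ and guessed ratios $\hat w(x)$. Put $\omega_i=w_i/\hat w_i$. Under $\mathcal D$, labeled data give the correlation of any known function with $\omega_ip_i-\hat p_i$. Unlabeled data do the same for $\omega_i-1$. These two residuals suffice.

**Theorem 1.** *Let $\beta\ge2$ and $\hat p\in(0,\infty)^K$. There are polynomials $f_i,g_i$ on $\mathbb R^K$ of degree $O(\log\beta)$, depending only on $\beta$ and $\hat p$, such that for all $z\in\mathbb R^K$ and all $\omega\in[1/\beta,\beta]^K$,*

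$$\sum_{i=1}^K\Big[f_i(z)\big(\omega_ip_i(z)-\hat p_i\big)+g_i(z)(\omega_i-1)\Big]\ \ge\ \Big(\sum_{i=1}^K|p_i(z)-\hat p_i|\Big)^2.\tag{Equation 3}$$

*Their coefficients can be computed in $(K\beta)^{O(\log\beta)}$ operations. The absolute values of the coefficients sum to at most $(\beta+\|\hat p\|_1+\max_i|\log\hat p_i|)^{O(\log\beta)}$. All implied constants are absolute.*

The construction in Note S2 has three parts.

1. If the log-odds between two foreground classes are wrong by more than $\log(2\beta^2)$, no admissible reweighting reverses the discrepancy. An odd power detects it.
2. Smaller errors lie in a range of length $O(\log\beta)$, where a Taylor polynomial can replace the exponential.
3. The two residuals are combined to imitate a client that annotates the background. The imitation keeps the right sign even for arbitrarily large logits.

**Training a global teacher.** Substitute $z=W^*x$ in Equation 3 and average. The left side becomes the inner product of two vectors: the low-degree monomials of $W^*$, and residual moments that the clients can estimate. If the residual moments are small, the pseudo labels are accurate. Otherwise they give a direction that improves the teacher. The final teacher is distilled into a linear head through Equation 1.

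### 3.4 Main results

**Theorem 2.** *Under Properties 1–3, a deterministic SQ algorithm returns a head $W$ with $\operatorname{err}(W)\le\varepsilon$. Its time, number of queries and inverse tolerance are at most $n^{O(\log 2B)}$. From examples, it succeeds with probability $1-\delta$ using $n^{O(\log 2B)}\log(2/\delta)$ examples and time.*

The same head has error at most $B'\varepsilon$ on any unseen client whose feature distribution is at most $B'\mathcal D$.

**Theorem 3.** *There are absolute constants $c,B_0>0$ with the following property. Let $B_0\le B\le d$ and $K=\lfloor(B/3)^{1/8}\rfloor$. There is a random instance satisfying Properties 1–3 with $R=d$, and a valid oracle of tolerance $d^{-c\log B}$, such that:*

*(i) the true head has accuracy at least $1-4/K$ at every client;*

*(ii) every adaptive, randomized algorithm that makes at most $\exp(d^c)$ queries has expected accuracy at most $6/K$ at every client, whatever form of classifier it outputs.*

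Define the *SQ complexity* as the least $q$ for which $q$ queries of tolerance $1/q$ achieve Equation 2 with probability $2/3$ on every instance.

**Corollary 1.** *Let $B_0\le B\le d$ and $1/d\le\varepsilon\le1/2$. Over instances satisfying Properties 1–3 with $K,R\le d$, the SQ complexity is $d^{\Theta(\log B)}$.*

*Proof.* The upper bound is Theorem 2. A successful algorithm would have expected accuracy at least $\frac23(\frac12-\frac4K)>\frac6K$ on the instance of Theorem 3. ∎

**Table 1. Worst-case SQ complexity in the range of Corollary 1**

| Annotation | No drift | Known ratios, at most $B$ | Unknown ratios, at most $B$ |
|---|---|---|---|
| Full | $d^{O(1)}$ | $d^{O(1)}$ | $d^{O(1)}$ |
| One class per client | $d^{O(1)}$ [2] | $d^{O(1)}$ | $d^{\Theta(\log B)}$ (this work) |

## 4. Discussion

For a well-specified softmax head, the superpolynomial SQ cost comes entirely from the interaction of the two challenges identified in [1]. Under constant drift, a jointly trained teacher followed by pseudo labeling achieves polynomial time. Under growing drift, no loss, aggregation rule or teacher schedule within the SQ model does so in the worst case. The results also give feature alignment a computational role: if it preserves Property 1 and lowers $B$, it lowers the exponent of the guarantee.

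There are several limitations. The encoder is fixed, the domains must overlap, and error is measured per voxel rather than by Dice. The constant in the exponent is large, so the algorithm is not proposed for practical use. The lower bound concerns SQ algorithms and lets $K$ grow with $B$. Whether time polynomial in $d$ and $B$ is possible for fixed $K\ge2$ remains open.

## 5. SUPPLEMENTAL INFORMATION

Notes S1–S5 follow the references and contain all proofs.

## 6. Reference

1. L. Jiang, L. Y. Ma, T. Y. Zeng, S. H. Ying. UFPS: A unified framework for partially-annotated federated segmentation in heterogeneous data distribution. arXiv:2311.09757, 2023.
2. D. Fotakis, A. Kalavasis, V. Kontonis, C. Tzamos. Efficient algorithms for learning from coarse labels. *COLT*, 2021.
3. A. Klivans, A. Sherstov. Cryptographic hardness for learning intersections of halfspaces. *JCSS*, 2009.
4. G. Shi, L. Xiao, Y. Chen, S. K. Zhou. Marginal loss and exclusion loss for partially supervised multi-organ segmentation. *Medical Image Analysis*, 2021.
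5. S. Feng et al. MS-KD: Multi-organ segmentation with multiple binary-labeled datasets. arXiv:2108.02559, 2021.
6. D. Heitjan, D. Rubin. Ignorability and coarse data. *Annals of Statistics*, 1991.
7. I. Diakonikolas, D. Kane. Near-optimal statistical query hardness of learning halfspaces with Massart noise. *COLT*, 2022.
8. I. Diakonikolas, M. Ma, L. Ren, C. Tzamos. Statistical query hardness of multiclass linear classification with random classification noise. arXiv:2502.11413, 2025.
9. V. Feldman, W. Perkins, S. Vempala. On the complexity of random satisfiability problems with planted solutions. *STOC*, 2015.
10. B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.
11. S. P. Karimireddy et al. SCAFFOLD: Stochastic controlled averaging for federated learning. *ICML*, 2020.
12. D. Adil, J. Błasiok. Efficient and provable algorithms for covariate shift. arXiv:2502.15372, 2025.
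13. M. Kim, C. Kern, S. Goldwasser, F. Kreuter, O. Reingold. Universal adaptability: Target-independent inference that competes with propensity scoring. *PNAS*, 2022.
14. K. Stavropoulos. Multiaccuracy as an error benchmark for learning with distribution shift. arXiv:2611.19701, 2026.
15. Ú. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*, 2018.
16. C. Dwork, M. Kim, O. Reingold, G. Rothblum, G. Yona. Outcome indistinguishability. *STOC*, 2021.
17. J. Robins, A. Rotnitzky, L. P. Zhao. Estimation of regression coefficients when some regressors are not always observed. *JASA*, 1994.
18. X. Xu, P. Yan. Federated multi-organ segmentation with partially labeled data. arXiv:2206.07156, 2022.
19. M. Kearns. Efficient noise-tolerant learning from statistical queries. *JACM*, 1998.
20. V. Feldman, C. Guzmán, S. Vempala. Statistical query algorithms for mean vector estimation and stochastic convex optimization. *SODA*, 2017.
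21. R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

---

# Supplementary Information

## Note S1. Notations

Logarithms are natural, and $\operatorname{logit}t=\log(t/(1-t))$. We write $X=Y\pm\kappa$ for $|X-Y|\le\kappa$. In Notes S2 and S3, the vectors $p$, $\hat p$ and $q$ have only the $K$ foreground coordinates. Symbols introduced in Notes S2–S4 are local to their note.

## Note S2. Proof of Theorem 1

**Parameters.** Let $C$ be a large integer, an absolute constant fixed at the end. Put

$$h=\log(2\beta^2),\qquad A=e^3h,\qquad m=2\lceil e^{2C}A/2\rceil,\qquad L=C^2m,\qquad \gamma=e^{-Cm}.$$

Until $C$ is fixed, **no constant hidden in $O(\cdot)$ depends on $C$**. Write $X\lesssim Y$ for $X\le e^{O(m)}Y$, and $X\asymp Y$ if this holds in both directions. Thus

$$\beta,\ e^A,\ m\lesssim1,\qquad A^m/m!\lesssim\gamma^2,\qquad e^{-L}\le\gamma^2.$$

**Coordinates.** Separate the total foreground probability from its division among classes:

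$$\sigma=\sum_i p_i(z),\quad\hat\sigma=\sum_i\hat p_i,\quad\rho=p/\sigma,\quad\pi=\hat p/\hat\sigma,\quad D=\sigma-\hat\sigma,\quad\theta=\sigma+\hat\sigma.$$

We write $\mathbb E_\pi$ and $\mathbb E_\rho$ for averages over the class index. Define

$$s=\sum_j\pi_j(z_j-\log\pi_j),\qquad y_i=z_i-\log\pi_i-s,\qquad Z=\mathbb E_\pi e^y.$$

Both $s$ and $y$ are affine in $z$, and $\mathbb E_\pi y=0$. For an ordered pair $(i,j)$ let $\Delta=y_i-y_j$. Then

$$\rho_i=\pi_ie^{y_i}/Z,\qquad\rho_j\pi_i=e^{-\Delta}\rho_i\pi_j,\qquad\operatorname{logit}\sigma=s+\log Z.\tag{S1}$$

The error among foreground classes is measured by

$$P_k=\mathbb E_{\pi\otimes\pi}|\Delta|^k,\qquad Q_k=\mathbb E_{\rho\otimes\pi}|\Delta|^k,\qquad v=\min(P_2,1),$$

$$N=A^{-1}(P_L+\sigma Q_L/\theta)^{1/L},\qquad\xi=\theta(v+N^L).$$

**Lemma 2.1 (Moments).**

*(a) For $k\ge1$, we have $\mathbb E_\pi|y|^k\le P_k\le2^kQ_k$ and $\mathbb E_\rho|y|^k\le Q_k$. Also $0\le\log Z\le Q_1$ and $\|\rho-\pi\|_1\le Q_1$.*

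*(b) For $t\ge1$ and $k\ge2$, we have $\mathbb E_{\rho\otimes\pi}\big[|\Delta|^k\mathbf 1\{|\Delta|\le t\}\big]\le2e^{2t}t^kv$.*

*(c) For $2\le k\le L$, we have $\theta P_k+\sigma Q_k\le A^k\min(2\theta N^k,\ 3e^{2A}\xi)$.*

*Proof.* (a) The moment bounds follow from Jensen's inequality and from $|y_j-y_l|\le|y_i-y_j|+|y_i-y_l|$. Jensen's inequality also gives $Z\ge1$. Since $\mathrm{KL}(\rho\|\pi)=\mathbb E_\rho y-\log Z\ge0$, we get $\log Z\le Q_1$. By (S1),

$$\|\rho-\pi\|_1\le\sum_{i,j}|\rho_i\pi_j-\rho_j\pi_i|=\sum_{i,j}(\rho_i\pi_j+\rho_j\pi_i)\tanh(|\Delta|/2)\le Q_1.$$

(b) The expectation is at most $t^k$. If $y_i\le2t$, then $\rho_i\le e^{2t}\pi_i$. If $y_i>2t$ and $|\Delta|\le t$, then $|\Delta|\le y_j$. So the expectation is also at most $t^{k-2}(e^{2t}+1)P_2$.

(c) The first bound is monotonicity of moments, with $\sigma\le\theta$. For the second, split at $|\Delta|=A$. The lower part is at most $3e^{2A}A^k\theta v$ by (b). The upper part is at most $A^k\theta N^L$. ∎

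**A polynomial in place of the exponential.** Define

$$G(t)=\sum_{j<m}\frac{t^j}{j!}+\frac{2t^m}{m!},\qquad H(t)=1+\int_0^tG,$$

$$\tilde Z=\mathbb E_\pi G(y),\qquad\chi=\mathbb E_{\pi\otimes\pi}G(\Delta)-1,\qquad\kappa=\frac{12\beta\,2^m\sigma Q_m}{m!}.$$

**Lemma 2.2 (Approximation).**

*(a) $G(t)\asymp(1+|t|/m)^m$ and $|G(t)-e^t|\le3\max(1,e^t)\,t^m/m!$. For $t\le0$, we have $|H(t)-e^t|\le3|t|^{m+1}/m!$.*

*(b) $1\le\tilde Z\le2\exp(P_m^{1/m})$ and $P_2/2\le\chi\lesssim\tilde Z$.*

*(c) $\sigma\,\mathbb E_\pi|G(y)-e^y|/Z\le\kappa/(2\beta)$.*

*Proof.* A Taylor polynomial of $e^t$ at zero of even degree is at least $\min(1,e^t)$. Applying this to its second derivative shows that it is convex, so it is also at least $1+t$.

(a) It follows that $G\ge e^{-m}$ on $[-m,m]$ and $G(t)\ge(t/m)^m$ everywhere. Also $G(t)\le2e^m(1+|t|/m)^m$. The error bounds follow from the Lagrange remainder and integration.

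(b) We have $\tilde Z\ge1+\mathbb E_\pi y^m/m!$. The upper bound on $\tilde Z$ follows term by term. Odd moments of $\Delta$ vanish under $\pi\otimes\pi$, so $\chi\ge P_2/2$. For $j\le m$,

$$P_j\le2^j(\mathbb E_\pi y^m)^{j/m}\le(2m)^j\tilde Z,$$

which gives $\chi\le2e^{2m}\tilde Z$.

(c) By (a) and (S1),

$$\mathbb E_\pi|G(y)-e^y|/Z\le3(\mathbb E_\pi y^m+\mathbb E_\rho y^m)/m!\le6\cdot2^mQ_m/m!.\qquad∎$$

**Tests.** Call an expression a *test* if it has the form of the left side of Equation 3 with polynomial $f_i,g_i$. Tests are closed under addition and under multiplication by polynomials in $z$. For a vector $f$ of polynomials, the basic tests are

$$\mathsf A[f]=\sigma\mathbb E_\rho[\omega f]-\hat\sigma\mathbb E_\pi f,\qquad\mathsf B[f]=\mathbb E_\pi[(\omega-1)f].$$

Let $f^{(k)}_i=\sum_j\pi_j(y_i-y_j)^k$ and $X_i=\sum_j\pi_jG(y_j-y_i)$. For even $k\ge2$ define the tests

$$T_k=4\beta\,\mathsf A[f^{(k+1)}],\qquad V=\tilde Z\,\mathsf A[1]-\hat\sigma\mathsf B[G(y)],\qquad\Gamma=\hat\sigma\mathsf B[1]-\mathsf A[X],$$

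$$\Pi=A^{-L}\Big((\beta^2+2^L+1)T_L-\beta\big(\mathsf A[f^{(L)}]-\hat\sigma\mathsf B[f^{(L)}]\big)\Big).$$

Here $\Pi$ detects large foreground errors, $\Gamma$ detects small ones, and $V$ imitates a residual for the background.

**Lemma 2.3 (Values of the tests).**

*(a) $T_k\ge\sigma Q_k-2e^{4h}h^k\sigma v$ and $|T_k|\le4\beta^2\sigma Q_{k+1}$.*

*(b) $\Pi\ge\theta N^L-e^{O(m)}\gamma^2\theta v$.*

*(c) $V=D\,\mathbb E_\pi[\omega G(y)]\pm\tilde Z\kappa$ and $V\le\tilde Z(\beta\sigma-\hat\sigma/\beta)$.*

*(d) $\Gamma=\hat\sigma\chi-D\,\mathbb E_\pi\omega\pm\kappa$ and $\Gamma\le\hat\sigma(\chi+\beta)$.*

*Proof.* (a) By antisymmetry, $\mathbb E_\pi f^{(k+1)}=0$. Hence $T_k=4\beta\sigma\mathbb E_{\rho\otimes\pi}[\omega_i\Delta^{k+1}]$, which gives the bound on $|T_k|$.

Take a pair with $t=y_i-y_j>h$. By (S1), its two orientations contribute to $T_k/\sigma$ the amount

$$4\beta\rho_i\pi_jt^{k+1}(\omega_i-e^{-t}\omega_j)\ge2\rho_i\pi_jt^{k+1}.$$

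This exceeds their contribution to $Q_k$. Pairs with $|\Delta|\le h$ contribute at least $-4\beta^2h$ times their contribution to $Q_k$. Now use Lemma 2.1(b) and $1+4\beta^2h=1+2he^h\le e^{2h}$.

(b) We have

$$\mathsf A[f^{(L)}]-\hat\sigma\mathsf B[f^{(L)}]=\sigma\mathbb E_\rho[\omega f^{(L)}]-\hat\sigma\mathbb E_\pi[\omega f^{(L)}]\le\beta\sigma Q_L-\hat\sigma P_L/\beta.$$

Combine this with (a), $P_L\le2^LQ_L$ and $(2h/A)^L\le e^{-L}$.

(c) Put $\tilde\rho_i=\pi_iG(y_i)/\tilde Z$. Then $V=\tilde Z(\sigma\mathbb E_\rho\omega-\hat\sigma\mathbb E_{\tilde\rho}\omega)$, which gives the upper bound. Moreover,

$$Z(\tilde\rho_i-\rho_i)=\pi_i(G(y_i)-e^{y_i})-\tilde\rho_i(\tilde Z-Z).$$

Lemma 2.2(c) therefore gives $\beta\sigma\|\rho-\tilde\rho\|_1\le\kappa$, which proves the first claim.

(d) Expanding,

$$\Gamma=\hat\sigma\chi+\hat\sigma\mathbb E_\pi\omega-\sigma\mathbb E_{\rho\otimes\pi}[\omega_iG(-\Delta)].$$

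The upper bound follows from $G>0$. By (S1), $\mathbb E_{\rho\otimes\pi}[\omega_ie^{-\Delta}]=\mathbb E_\pi\omega$. Replacing $G(-\Delta)$ by $e^{-\Delta}$ costs at most

$$3\beta\sigma\,\mathbb E_{\rho\otimes\pi}[(1+e^{-\Delta})\Delta^m]/m!=6\beta\sigma Q_m/m!\le\kappa.\qquad∎$$

The background residual will be multiplied by an unbounded polynomial, so its approximation error must be made one-sided. For this purpose define

$$T=\frac{36\beta\,2^m}{m!}\,T_m,\qquad F=V+\gamma\Gamma+\tilde ZT.$$

By Lemma 2.3(a) and the definition of $\kappa$, there is $\eta\lesssim\gamma^2$ with

$$T\ge3\kappa-\eta\sigma v,\qquad|T|\lesssim\gamma^2\frac{\sigma Q_{m+1}}{A^{m+1}},\qquad\kappa\lesssim\gamma^2\frac{\sigma Q_m}{A^m}.\tag{S2}$$

**Lemma 2.4 (Sign of the background residual).**

*(a) If $D\ge0$, then $F\ge D/(2\beta)$.*

*(b) If $F>0$, then $\hat\sigma\lesssim\sigma(1+Q_{m+1}/A^{m+1})$.*

*Proof.* (a) Lemmas 2.2 and 2.3 and (S2) give

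$$F\ge D/\beta-\gamma\beta D+\gamma\hat\sigma v/2+\tilde Z(\kappa-\eta\sigma v).$$

If $Q_m\ge m!$, then $\kappa\ge\sigma$ and the last term is nonnegative. Otherwise $\tilde Z\le2e^{2m}$, so $\tilde Z\eta\le\gamma/2$ and $\tilde Z\eta\sigma v\le\gamma(\hat\sigma v+D)/2$. In both cases $F\ge D(1/\beta-\gamma\beta-\gamma/2)\ge D/(2\beta)$.

(b) Since $\chi\lesssim\tilde Z$, we have $\gamma(\chi+\beta)\le\tilde Z/(2\beta)$. The upper bounds in Lemma 2.3 then give $F/\tilde Z\le\beta\sigma-\hat\sigma/(2\beta)+|T|$. Apply (S2). ∎

**The certificate.** If $\hat\sigma\ge1$, put $\Lambda=-1$. If $\hat\sigma<1$, put

$$\lambda=-\log(1-\hat\sigma),\qquad S=s-\operatorname{logit}\hat\sigma,\qquad\Phi=(1+\lambda/m)^{m+1},\qquad\Lambda=\frac{\tilde ZH(S)-1}{\Phi}.$$

In the second case, (S1) gives

$$\operatorname{logit}\sigma-\operatorname{logit}\hat\sigma=S+\log Z.\tag{S3}$$

In particular, $S\ge0$ implies both $D\ge0$ and $\Lambda\ge0$. In either case $\Lambda$ is a polynomial in $z$, so

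$$\Psi=\Lambda F+\sqrt\gamma\,(\Gamma+V+\Pi)$$

is a test. Its polynomials have degree at most $L+1$.

**Lemma 2.5 (Large foreground error).** *If $N>2$, then $\Psi\ge\theta$.*

*Proof.* Here $e^{O(m)}\le N^{O(m)}$. Lemmas 2.1(c), 2.2, 2.3 and (S2) give

$$\tilde Z\le N^{O(m)},\qquad |V|,\ |\Gamma|,\ |F|\le\theta N^{O(m)}.$$

We claim that $\Lambda F\ge-\theta N^{O(m)}$. This is immediate if $\hat\sigma\ge1$, so let $\hat\sigma<1$. If $S\ge0$, then $\Lambda F\ge0$ by Lemma 2.4(a). If $S<0$ and $F\le0$, then $\Lambda\le\tilde Z$, so $\Lambda F\ge\tilde ZF$.

It remains to treat $S<0$ and $F>0$. Put $q=\sigma/\theta$. For $k\le L$ we have $Q_k\le(AN)^kq^{-k/L}$. Lemma 2.4(b) then gives $1\lesssim\sqrt q\,N^{m+1}$, so $\log(1/q)=O(m\log N)$. For large $C$ this implies $q^{-1/L}\le N$, and hence $\log Z\le Q_1\le AN^2$. By (S3),

$$|S|\le\log Z+\lambda+\log(\hat\sigma/\sigma)\le\lambda+O(mN^2).$$

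Thus $|H(S)|\lesssim(1+|S|/m)^{m+1}\le\Phi N^{O(m)}$, and the claim follows.

Finally, Lemma 2.3(b) and $\sqrt\gamma\ge N^{-Cm}$ give

$$\Psi\ge\theta\big(N^{(C^2-C)m}-N^{O(m)}\big)\ge\theta.\qquad∎$$

**Lemma 2.6 (Bounded foreground error).** *If $N\le2$, then $\Psi\ge\frac{\sqrt\gamma}{16}(D^2/\theta+\xi)$.*

*Proof.* Put $\xi_0=\min(\xi,\theta)$ and $\zeta=\log\tilde Z$. By Lemma 2.2(b), $0\le\zeta\le3A\le m$. Lemma 2.1(c) gives $\theta P_k+\sigma Q_k\lesssim A^k\xi_0$ for $2\le k\le2m$. Using (S2), expanding $G$, and noting that the linear terms in $\chi$ and $\tilde Z$ vanish, we get

$$\kappa,\ |T|\lesssim\gamma^2\xi_0,\qquad\chi,\ \tilde Z-1,\ \mathbb E_\pi(G(y)-1)^2\lesssim\xi_0/\theta.\tag{S4}$$

*Step 1: the foreground.* Lemma 2.3 gives

$$\Gamma+V=\hat\sigma\chi+D\,\mathbb E_\pi[\omega(G(y)-1)]\pm2\tilde Z\kappa.$$

Here $\hat\sigma\chi\ge(\theta-|D|)v/4$ and $v\le\sqrt{\xi/\theta}$. By (S4) and Cauchy–Schwarz, the second term has absolute value $\lesssim|D|\sqrt{\xi/\theta}$. Adding $\Pi$ and applying the AM–GM inequality,

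$$\Gamma+V+\Pi\ge\xi/5-e^{O(m)}|D|\sqrt{\xi/\theta}\ge\xi/8-e^{O(m)}D^2/\theta.\tag{S5}$$

*Step 2: the background.* We show that

$$\Lambda F\ge e^{-O(m)}D^2/\theta-e^{O(m)}\gamma\xi_0.\tag{S6}$$

Let $c_F=\mathbb E_\pi[\omega G(y)]-\gamma\mathbb E_\pi\omega$. By Lemma 2.3 and (S4),

$$1/(2\beta)\le c_F\lesssim1,\qquad|F-c_FD|\lesssim\gamma\xi_0,\qquad|F|\lesssim\theta.$$

If $\hat\sigma\ge1$, then $D<0$ and $\Lambda=-1$, so (S6) follows from $|D|\le\theta$.

Now let $\hat\sigma<1$. Put $u=S+\zeta$, define $\tilde\sigma$ by $\operatorname{logit}\tilde\sigma=\operatorname{logit}\hat\sigma+u$, and put $\tilde D=\tilde\sigma-\hat\sigma$. By (S3), the odds of $\tilde\sigma$ are $\tilde Z/Z$ times those of $\sigma$. With Lemma 2.2(c), this gives

$$|\tilde D-D|\le\sigma|\tilde Z/Z-1|\le\kappa,\qquad|F-c_F\tilde D|\lesssim\gamma\xi_0.\tag{S7}$$

Split $\Lambda=\Lambda_0+\Lambda_1$, where

$$\Lambda_0=\frac{e^\zeta H(-\zeta)-1}{\Phi},\qquad\Lambda_1=\frac{\tilde Z}{\Phi}\int_{-\zeta}^{u-\zeta}G(t)\,dt.$$

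By Lemma 2.2(a), $|\Lambda_0|\le3\tilde Z\zeta(3A)^m/m!\lesssim\gamma^2\zeta$. Since $\zeta\le\tilde Z-1$, (S4) gives $|\Lambda_0F|\lesssim\gamma^2\xi_0$.

The numbers $\Lambda_1$, $u$ and $\tilde D$ have the same sign. Since $\zeta\le m$, Lemma 2.2(a) gives

$$|\Lambda_1|\asymp\frac{|u|(1+|u|/m)^m}{\Phi}\asymp\min(1,|u|)\Big(\frac{m+|u|}{m+\lambda}\Big)^{m+1}.\tag{S8}$$

The derivative of $\log t$ with respect to $\operatorname{logit}t$ is $1-t$. Between $\hat\sigma$ and $\tilde\sigma$ this is at most $\min(1,e^{|u|-\lambda})$. Also $\tilde\sigma+\hat\sigma\le2\theta$. Therefore

$$|\tilde D|/(2\theta)\le\min\big(1,\ |u|,\ |u|e^{|u|-\lambda}\big).$$

If $|u|\ge\lambda/2$, use the second expression in (S8). If $|u|<\lambda/2$, use the first together with $\Phi\le4^{m+1}e^{\lambda/2}$. In both cases

$$|\Lambda_1|\gtrsim|\tilde D|/\theta.$$

There are three ranges of $u$.

- **$u<-\lambda-2$.** Then $\tilde\sigma\le\hat\sigma e^{\lambda+u}\le\hat\sigma/7$. By (S4) and (S7), $\theta\le2\hat\sigma$, so $\tilde D\le-\theta/4$. Hence $F\le c_F\tilde D/2$ and $\Lambda_1F\gtrsim\tilde D^2/\theta$.
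- **$-\lambda-2\le u\le\zeta$.** Then $|\Lambda_1|\lesssim1$ by (S8). So (S7) gives $\Lambda_1F\ge e^{-O(m)}\tilde D^2/\theta-e^{O(m)}\gamma\xi_0$.
- **$u>\zeta$.** Then $S>0$, so $D\ge0$. Lemma 2.4(a) gives $\Lambda_1F\gtrsim\tilde DD/\theta$.

Both $\tilde D^2$ and $\tilde DD$ are at least $D^2-2\theta\kappa$. This proves (S6).

*Step 3: combination.* By (S5) and (S6),

$$\Psi\ge\big(e^{-O(m)}-e^{O(m)}\sqrt\gamma\big)D^2/\theta+\big(\sqrt\gamma/8-e^{O(m)}\gamma\big)\xi.$$

For large $C$, both coefficients are at least $\sqrt\gamma/16$. ∎

**Proof of Theorem 1.** We always have $\|p-\hat p\|_1\le\theta$. Since $p-\hat p=D\pi+\sigma(\rho-\pi)$, Lemma 2.1 also gives

$$\|p-\hat p\|_1^2\le2D^2+2\sigma^2Q_2\lesssim\theta(D^2/\theta+\xi).$$

Fix $C$ large enough for all the estimates above. Lemmas 2.5 and 2.6 yield $\theta\Psi\ge\gamma\|p-\hat p\|_1^2$. As $\theta\le1+\hat\sigma$, the test $(1+\hat\sigma)\Psi/\gamma$ satisfies Equation 3. Its degree is at most $L+1=O(\log\beta)$.

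For the coefficients, let $t=\beta+\|\hat p\|_1+\max_i|\log\hat p_i|$. The $\ell_1$ norm of the coefficients is submultiplicative. It is $O(t)$ for each $y_i$, and at most $\lambda+O(t)$ for $S$. Division by $\Phi$ removes the dependence on $\lambda$, because

$$(\lambda+O(t))^{m+1}/\Phi\le O(mt)^{m+1}.$$

All other scalar factors are at most $t^{O(\log\beta)}$. Expanding the explicit formulas takes $(K\beta)^{O(\log\beta)}$ operations. ∎

## Note S3. Proof of Proposition 1 and Theorem 2

Write $p^*(x)=p(W^*x)$ and $\alpha=\varepsilon^2/(6RK^2)$. Let $\mathcal W$ be the set of heads whose rows have norm at most $R$.

**Lemma 3.1 (Distillation).** *Suppose $\mathbb E_{\mathcal D}\|q-p^*\|_1\le\alpha$. Then every $\alpha$-approximate minimizer $W$ of $\mathcal L_q$ over $\mathcal W$ has $\operatorname{err}(W)\le\varepsilon$. Given the vectors $\mathbb E_{\mathcal D}[q_i(x)x]$ to inverse polynomial accuracy, one can be found with time, queries and inverse tolerance polynomial in $dKR/\varepsilon$.*

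*Proof.* On $\mathcal W$ we have $|\mathcal L_q-\mathcal L_{p^*}|\le R\alpha$. Hence $\mathcal L_{p^*}(W)-\mathcal L_{p^*}(W^*)\le3R\alpha$. The left side is the expected KL divergence between the two class distributions. Pinsker's inequality and $\mathcal D_i\le K\mathcal D$ give $\operatorname{err}(W)\le K\sqrt{6R\alpha}=\varepsilon$.

The function $\mathcal L_q$ is convex for any $q$. Its gradient $\mathbb E_{\mathcal D}[(p(Wx)-q(x))x^\top]$ has norm at most $3$. Averaged projected gradient descent with $t$ steps and gradient errors at most $\nu\le1$ has suboptimality $O(R\sqrt K(t^{-1/2}+\nu))$; see [20]. ∎

**Proof of Proposition 1.** For (a) and (b), apply Lemma 3.1 with $q=p^*$. The vector $\mathbb E_{\mathcal D}[p_i^*(x)x]$ is the pooled mean of $\mathbf 1\{Y=i\}x$ in (a). It is client $i$'s mean of $bx/w_i(x)$ in (b).

For (c), sum over clients the expected binary log-loss of $p_i(Wx)$ against $b$. Each loss is at most $2R+\log(K+1)$ and is $2$-Lipschitz in the maximum norm of the logits. By Pinsker's inequality and Property 3, the excess of the sum over its value at $W^*$ is at least $\operatorname{err}(W)^2/(2BK)$. Minimize the empirical sum over an inverse polynomial net of $\mathcal W$, which has size $n^{O(dK)}$. Hoeffding's inequality and a union bound finish the proof. ∎

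**Proof of Theorem 2.** Put $a_i=w_ip_i^*$ and $U=(a,w)$. Almost everywhere, $U(x)$ lies in the box

$$\mathcal U=\Big[\frac{e^{-2R}}{B(K+1)},\,B\Big]^K\times\Big[\frac1B,\,B\Big]^K.$$

The teacher is a function $\hat U=(\hat a,\hat w)$ with values in $\mathcal U$, initially constant. Its pseudo labels are $\hat p_i=\hat a_i/\hat w_i$. With $\beta=2B^2$, we have $\omega_i=w_i/\hat w_i\in[1/\beta,\beta]$ and

$$\omega_ip_i^*-\hat p_i=\frac{a_i-\hat a_i}{\hat w_i},\qquad\omega_i-1=\frac{w_i-\hat w_i}{\hat w_i}.$$

*Residual moments.* At each $x$, take $f,g$ from Theorem 1 for $\hat p(x)$. Let $\mathbf m(W)$ list the monomials in the entries of $W$ up to the degree bound of that theorem. Define the matrix $J(x)$, with $2K$ rows, by the identity in $W$

$$J(x)\,\mathbf m(W)=\Big(\big(f_i(Wx)/\hat w_i(x)\big)_{i\le K},\ \big(g_i(Wx)/\hat w_i(x)\big)_{i\le K}\Big).$$

This matrix is computed from $x$ and $\hat U(x)$ alone. On $\mathcal U$, both $\|\hat p\|_1$ and $|\log\hat p_i|$ are polynomial in $n$. By Theorem 1, there is therefore a known $M=n^{O(\log 2B)}$ that bounds:

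- the length and Euclidean norm of $\mathbf m(W^*)$;
- the Frobenius norm of $J(x)$ and the cost of computing it from $x$ and $\hat U(x)$;
- the diameter of $\mathcal U$.

Put $\mu=\mathbb E_{\mathcal D}[J^\top(U-\hat U)]$. Averaging Equation 3 at $z=W^*x$ gives

$$\mathbb E_{\mathcal D}\|p^*-\hat p\|_1^2\le\langle\mu,\mathbf m(W^*)\rangle\le M\|\mu\|_2.\tag{S9}$$

If $J_l$ denotes row $l$ of $J$, written as a column, then

$$\mu=\sum_{i=1}^K\mathbb E_{\text{client }i}\Big[b\,J_i(x)+J_{K+i}(x)-\tfrac1KJ(x)^\top\hat U(x)\Big].\tag{S10}$$

So $n^{O(\log 2B)}$ queries of tolerance $n^{-O(\log 2B)}$ give an estimate $\hat\mu$ with $\|\hat\mu-\mu\|_2\le\nu:=\alpha^2/(5M)$.

*Stopping.* If $\|\hat\mu\|_2\le4\nu$, then (S9) gives $\mathbb E_{\mathcal D}\|p^*-\hat p\|_1\le\alpha$. Lemma 3.1 with $q=\hat p$ returns the required head.

*Progress.* Otherwise, replace $\hat U$ by the pointwise projection of $\hat U+J\hat\mu/M^2$ onto $\mathcal U$. Projection does not increase the distance to $U$, and $\langle\mu,\hat\mu\rangle\ge\frac34\|\hat\mu\|_2^2$. Hence $\mathbb E_{\mathcal D}\|U-\hat U\|_2^2$ decreases by at least

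$$\frac{2\langle\mu,\hat\mu\rangle-\|\hat\mu\|_2^2}{M^2}\ge\frac{8\nu^2}{M^2}.$$

This quantity starts at most at $M^2$, so there are at most $M^4/(8\nu^2)=n^{O(\log 2B)}$ updates. The teacher is evaluated at a new $x$ by replaying the stored updates. All costs are thus $n^{O(\log 2B)}$. Answering the queries with fresh examples gives the last statement. ∎

## Note S4. Proof of Theorem 3

Take $K$ large and $r=\lceil96\log K\rceil$. Let $k=\lfloor c_0r\rfloor$, where the absolute constant $c_0>0$ is small enough that $\sum_{j\le k}\binom rj\le K^{1/4}$. Put $\varrho=K^{-8}$. For $S\subseteq[r]$ and $t\in\{\pm1\}^r$, write $\chi_S(t)=\prod_{j\in S}t_j$.

Choose $u^1,\dots,u^K,v^1,\dots,v^K\in\{\pm1\}^r$ such that:

- any two of these points have inner product at most $r/4$ in absolute value;
- for every $S\ne\emptyset$, the average of $\chi_S$ over the $u^j$, and over the $v^j$, is at most $K^{-1/3}$ in absolute value.

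Such points exist. By Hoeffding's inequality, independent uniform points fail with probability at most $4K^2e^{-r/32}+2^{r+2}e^{-K^{1/3}/2}<1$.

Give class $i$ the logit $z_i(t)=(12\log K)\langle u^i,t\rangle/r$, and abbreviate $p_i(z(t))$ to $p_i(t)$. Then $e^{z_i}$ equals $K^{12}$ at $u^i$ and lies in $[K^{-3},K^3]$ at the other chosen points. Therefore

$$p_i(u^i)\ge1-K^{-8},\qquad p_i(u^j)\le K^{-9}\ \ (j\ne i),\qquad p_i(v^j)\ge K^{-7}/2.\tag{S11}$$

Each client will rarely see the clear example $u^i$ of its own class. Its positive labels will come mostly from the points $v^j$.

**Lemma 4.1 (Moment matching).** *For each $i$ there is a probability distribution $\mu_i$ on the $2K$ points such that*

$$\mathbb E_{\mu_i}\chi_S=\mathbf 1\{S=\emptyset\},\qquad\mathbb E_{\mu_i}[p_i\chi_S]=\varrho\,\mathbf 1\{S=\emptyset\}\qquad\text{for all }|S|\le k.\tag{S12}$$

*Every point has mass in $[\varrho/(2K),\,3/(2K)]$, and the points $v^j$ have total mass at most $3/K$.*

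*Proof.* Set $\alpha(u^i)=\varrho$ and $\alpha(u^j)=1$ for $j\ne i$. Set $\alpha(v^j)=\varrho/p_i(v^j)$, which lies in $[\varrho,2/K]$. We seek

$$\mu_i(u^j)=\alpha(u^j)f(u^j)/K,\qquad\mu_i(v^j)=\alpha(v^j)g(v^j)/K,$$

with $f,g$ multilinear of degree at most $k$.

Divide the second family of equations in (S12) by $\varrho$. This gives a square linear system, of size at most $2K^{1/4}$, in the Fourier coefficients of $f$ and $g$. Its right side is the coefficient vector $\mathbf e$ of $f=g=1$.

The entries of the two diagonal blocks are averages of $\alpha\chi_S\chi_{S'}$ over the $u^j$ and of $\chi_S\chi_{S'}$ over the $v^j$. They differ from those of the identity by at most $K^{-1/3}+1/K$. By (S11), the entries of the other two blocks are at most $2/K$ in absolute value.

The matrix is thus the identity plus a matrix of $\ell_1$ operator norm at most $4K^{-1/12}\le1/8$. So the solution exists and is within $2/7$ of $\mathbf e$ in $\ell_1$. Hence $f$ and $g$ take values in $[1/2,3/2]$, and the mass bounds follow. ∎

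**The instance.** Let $\ell=\lfloor d/r\rfloor$, and draw a uniform secret $s\in\{\pm1\}^{r\times\ell}$. Client $i$ draws $t\sim\mu_i$ and an independent uniform $I\in[\ell]^r$. It sets

$$o_j=t_js_{j,I_j},\qquad x=r^{-1/2}\sum_{j=1}^ro_j\,e_{(j,I_j)},$$

where the $e_{(j,l)}$ are distinct standard basis vectors of $\mathbb R^d$.

Let row $i$ of $W^*$ have entry $(12\log K)\,r^{-1/2}u^i_js_{j,l}$ at position $(j,l)$, and zero elsewhere. Then $\|x\|_2=1$ and $W^*x=z(t)$. Each row has norm $12\sqrt\ell\log K\le d$. By Lemma 4.1, the density ratios are at most $3/\varrho\le B$. So Properties 1–3 hold.

Under the *reference law*, $I$ and $o$ are uniform, $b$ is Bernoulli$(\varrho)$, and all three are independent. This law does not depend on $s$.

**Lemma 4.2 (A fixed query is uninformative).** *Fix a client and a query $\phi$. Let $X(s)$ be its true mean minus its reference mean. If $q:=\ell^{k/(4r)}\ge2$, then*

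$$\Pr_s\big(|X(s)|>\ell^{-k/4}\big)\le e^{-q}.$$

*Proof.* Expand $\phi=\sum_S\hat\phi_{I,b}(S)\chi_S(o)$. For $a\in\{0,1\}$, let $\nu_a(S)=\mathbb E[\chi_S(t)\mathbf 1\{b=a\}]$ at this client. By (S12), $\nu_1(\emptyset)=\varrho$ and $\nu_a(S)=0$ for $1\le|S|\le k$. Thus

$$X(s)=\sum_{|S|>k}\mathbb E_I\Big[\psi_I(S)\prod_{j\in S}s_{j,I_j}\Big],\qquad\psi_I(S)=\sum_a\nu_a(S)\hat\phi_{I,a}(S).$$

Since $|\nu_a(S)|\le\nu_a(\emptyset)$, Jensen's inequality and Parseval's identity give $\sum_S\psi_I(S)^2\le1$. Distinct pairs $(S,I_S)$ give distinct monomials in $s$. Therefore

$$\mathbb E_sX^2=\sum_{|S|>k}\ell^{-|S|}\,\mathbb E\Big[\big(\mathbb E[\psi_I(S)\mid I_S]\big)^2\Big]\le\ell^{-k}.$$

The hypercontractive inequality [21, Theorem 9.21] states that a polynomial of degree at most $r$ in independent uniform signs satisfies $\|X\|_q\le(q-1)^{r/2}\|X\|_2$ for $q\ge2$. Here it gives $\|X\|_q\le\ell^{-3k/8}$. By Markov's inequality, the probability in question is at most $(\ell^{-k/8})^q\le e^{-q}$. ∎

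**Proof of Theorem 3.** By Lemma 4.1 and (S11), the true head has accuracy at least $(1-3/K)(1-K^{-8})\ge1-4/K$. This proves (i).

For $B_0\le B\le d$ with $B_0$ large, we have $\ell\ge\sqrt d$, $k=\Omega(\log B)$ and $q\ge d^{c_0/16}\ge2$. Choose $c$ small, and enlarge $B_0$ if needed, so that

$$\ell^{-k/4}\le d^{-c\log B},\qquad\exp(d^c-q)\le1/K.$$

The oracle returns the reference mean whenever that is a valid answer, and the true mean otherwise.

Fix the algorithm's randomness and run it on reference answers. Its queries and its output $h_0$ do not depend on $s$. By Lemma 4.2 and a union bound, the real run coincides with this one except with probability $1/K$ over $s$.

When $s$ is uniform, $o$ is uniform given $(t,I)$. So at every client, a test feature $x$ is independent of $(t,Y)$. By Lemma 4.1 and (S11),

$$\Pr\big(h_0(x)=Y\big)\le\max_j\Pr(Y=j)\le\frac{3}{2K}+\frac3K+K^{-8}\le\frac5K.$$

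Adding the exceptional probability and averaging over the algorithm's randomness proves (ii). ∎

## Note S5. Complete Algorithms

**Algorithm 1 (Certified Label Learning).** The quantities $\mathcal U,J,M,\nu,\alpha,\mathcal W$ are those of Note S3.

1. The server initializes the teacher to $\hat U\equiv(1,\dots,1)$.
2. Each client evaluates the teacher on its own examples and sends its average in (S10).
3. The server adds these averages to obtain $\hat\mu$.
4. If $\|\hat\mu\|_2>4\nu$, the server broadcasts $\hat\mu$. All parties append the update $\hat U\leftarrow\operatorname{clip}_{\mathcal U}(\hat U+J\hat\mu/M^2)$ and return to step 2.
5. Otherwise, each client assigns the pseudo labels $\hat p_j=\hat a_j/\hat w_j$, for all $j\in[K]$, to its examples.
6. The federation minimizes $\mathcal L_{\hat p}$ over $\mathcal W$ to accuracy $\alpha$ by projected gradient descent and returns the resulting head.
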